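# On a Lewis-Weight Penalty for Convex Optimization with Many Smooth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a smooth, strongly convex function of $n$ variables subject to $m$ smooth convex inequalities, all accessed only through values and gradients. Given the smoothness and convexity constants and a bound on the Lagrange multipliers, let $\kappa$ be the resulting condition number of the Lagrangian. We give a deterministic penalty method that, in exact arithmetic, reaches accuracy $\epsilon$ with $\tilde O(\sqrt\kappa)$ evaluations of all functions and gradients and $\tilde O(\sqrt\kappa+\sqrt{\min\{m,n\}})$ weighted least-squares factorizations. The hidden factors are polylogarithmic in $m$ and $\kappa$ and linear in $\log(1/\epsilon)$. The square-root-of-dimension iteration bound for linear programming thus extends, at an additive cost, to nonlinear constraints for which no barrier, second derivative or Hoffman constant is available.

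## 1. Introduction

The subject of this paper is the convex program

$$F^*:=\min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad a_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$

where $F$ is $L_f$-smooth and $\mu$-strongly convex, each $a_i$ is convex and $L_a$-smooth, and $m$ may be far larger than $n$. An *oracle call* returns the values and gradients of all these functions at one point.

Li, Grigas and Atamtürk (2023) approach (1) through the softplus penalty. Their aim is a complexity that depends on the size of the multipliers, needs no Hoffman constant, and grows slowly with $m$. Their bounds are polynomial in $m$ and proportional to $\epsilon^{-1/2}$. In high dimension, this dependence on $\epsilon$ is unavoidable for methods limited to matrix-vector products (Ouyang and Xu, 2021).

For linear programs, factorizations remove both polynomial dependencies: Lee and Sidford (2019) need only $\tilde O(\sqrt n)$ of them. We prove a corresponding result for arbitrary smooth convex constraints. Call one weighted least-squares factorization a *matrix step*. Suppose that $\xi>0$ is known and is at least twice the $1$-norm of a multiplier vector, and put $\kappa=1+(L_f+\xi L_a)/\mu$. The table compares our result with the best bounds we know that are logarithmic in $1/\epsilon$. Logarithmic factors are omitted.

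| Method | Oracle calls | Matrix steps |
|---|---|---|
| Accelerated linearization (Nesterov, 2004, §2.3; Zhang and Lan, 2022), with an interior-point solver for each subproblem | $\sqrt\kappa$ | $\sqrt{\kappa\min\{m,n\}}$ |
| Cutting planes (Vaidya, 1996) | $n$ | $n$ |
| Theorem 1 and Corollary 1 | $\sqrt\kappa$ | $\sqrt\kappa+\sqrt{\min\{m,n\}}$ |

For $\kappa=n\le m$, the number of sequential matrix steps falls from $\tilde O(n)$ to $\tilde O(\sqrt n)$. These are iteration bounds, and their logarithmic factors are large. We claim no improvement in total arithmetic over cutting-plane or stochastic methods, whose steps are cheaper. Unlike Li et al., we do not allow an additional proximal term.

Two difficulties must be overcome. The feasible set comes with no computable barrier, and the polyhedra obtained by linearizing it change at every iteration. We therefore split each function into an affine minorant and a nonnegative error. The minorants receive a penalty with a separate smoothness parameter for each constraint, determined by Lewis weights. The errors receive an exponential penalty.

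The second choice comes from Proposition 3 of Li et al. Under the growth condition $\|\nabla a\|^2\le C_0+C_1|a|$, they show that the softplus penalty with parameter $\delta$ is $(L_a+C_1/4+C_0/(4\delta))$-smooth. A linearization error satisfies this condition with $C_0=0$, so the term in $1/\delta$ disappears. As they do, we then differentiate a solution path. We show that the decrease of an accelerated potential pays for the squared speed of this path, including the motion of the Lewis weights.

Several tools are borrowed. Lewis-weight path following and its mixed norm are due to Lee and Sidford (2019), with exponents just below one as in van den Brand et al. (2021). The iteration computing the weights is that of Cohen and Peng (2015). Averaging of lower models follows Drusvyatskiy, Fazel and Roy (2018), and our dissipation is a form of Hessian-driven damping (Alvarez et al., 2002). Counting path-following steps by Cauchy–Schwarz appears in Dvurechensky and Nesterov (2024).

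Among related results, Song and Zhang (2026) extend the Lee–Sidford barrier to semidefinite constraints. Gatmiry and Mhammedi (2023) amortize Newton steps on a given barrier in online optimization. Lezane, Langer and Koolen (2026) use an interior-point solver inside an accelerated method. For general convex constraints, Hamad and Hinder (2026) obtain $O(\epsilon^{-2/3})$ regularized Newton steps.

Section 2 constructs the penalty and bounds its solution path. Section 3 gives the algorithm and its consequences for (1), including the case $\mu=0$.

## 2. Penalty Reformulation with Adaptive Smoothing

We make two assumptions on (1). Unmarked norms are Euclidean, and $\bar A(x)=(\max\{0,a_i(x)\})_{i\le m}$.

**Assumption 1.** On $\mathbb R^n$, $F$ is $L_f$-smooth and $\mu$-strongly convex with $\mu\ge0$, and every $a_i$ is convex and $L_a$-smooth. These constants are known.

**Assumption 2.** Problem (1) has a solution $x^*$ with a Lagrange multiplier vector $\lambda^*$, and a number $\xi>0$ with $\xi\ge2\|\lambda^*\|_1$ is known.

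**Lemma 1.** *The function $P_\xi=F+\xi\|\bar A\|_\infty$ has minimum $F^*$. If $P_\xi(x)\le F^*+\epsilon$, then $F(x)\le F^*+\epsilon$ and $\|\bar A(x)\|_\infty\le2\epsilon/\xi$.*

*Proof.* Since $F(x)+\sum_i\lambda_i^*a_i(x)\ge F^*$, we have $P_\xi(x)-F^*\ge\frac\xi2\|\bar A(x)\|_\infty$. Also $P_\xi\ge F$ and $P_\xi(x^*)=F^*$. ∎

The function $P_\xi$ is a maximum of $m+1$ smooth functions. Until Section 3.2 we therefore study

$$P^*:=\min_xP(x),\qquad P(x)=\frac\mu2\|x\|^2+\max_{1\le i\le m}g_i(x),\tag{2}$$

where $\mu>0$ and each $g_i$ is convex and $L$-smooth. Set $\kappa=1+L/\mu$, $d=\min\{m,n+1\}$, and

$$\Gamma=\lceil C\log(2m\kappa)\rceil,\quad\gamma=\frac1\Gamma,\quad p=1-\gamma,\quad q=\frac1{\Gamma^2\sqrt\kappa},\quad\tau=\frac q{\Gamma^3},\quad K_0=\sqrt d+\frac1q.\tag{3}$$

Here $C$ is a sufficiently large absolute constant. In this section, constants in $O(\cdot)$ are absolute and independent of $C$. We may thus assume that $\Gamma$ exceeds each of them, and that each fixed monomial in $m,\kappa,\Gamma$ occurring below is at most $e^{\Gamma/10}$.

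Products, quotients and logarithms of vectors are coordinatewise. We write $\langle a,b\rangle_w=\sum_iw_ia_ib_i$, with norm $\|\cdot\|_w$.

Let $R=\operatorname{diag}(I_n,0)$. Formally, a matrix step factors a matrix $M=R+\sum_i\omega_iz_iz_i^T$ with $\omega>0$, and either solves a system with $M$ or computes all numbers $z_i^TM^{-1}z_i$. It costs $O(mnd)$ operations. We use exact real arithmetic with elementary functions.

Given $\lambda>0$ and vectors $z_1,\dots,z_m\in\mathbb R^{n+1}$ with nonzero last coordinates, define $X\succ0$, $t>0$ and the *weights* $w=w(\lambda)$ by

$$X^{-1}=R+d\sum_i\frac{w_i}{t_i^2}z_iz_i^T,\qquad t_i^2=1+z_i^TXz_i,\qquad w_i=(\lambda_it_i)^p.\tag{4}$$

**Lemma 2.**

*(a) System (4) has a unique solution, which is smooth in $(\lambda,z)$. It is the fixed point of an iteration on $t$ that costs one matrix step and contracts $\log t$ by a factor $2/3$ in the maximum norm. Changing $\log\lambda$ by at most $a$ in this norm changes $\log t$ by at most $a$ and $\log w$ by at most $2a$.*

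*(b) We have $w_i/t_i^2\le\lambda_i^p\le w_i$. If $\sum_i\lambda_i\le2$, then $\sum_iw_i\le4$.*

*(c) Along a differentiable curve of data, put $r=\dot\lambda/\lambda$, $\chi=\dot t/t$ and $\alpha_i=\|X^{1/2}\dot z_i\|/t_i$. There is an operator $0\preceq S\preceq I$, self-adjoint for $\langle\cdot,\cdot\rangle_w$, such that*

$$\|\chi+Sr\|_w=O(\|\alpha\|_w),\qquad\|\chi\|_\infty\le\|\alpha\|_\infty+O\big(\sqrt d\,(\|r\|_w+\|\alpha\|_w)\big).$$

*Proof.* (a) Given $t$, form $X=(R+d\sum_i\lambda_i^pt_i^{p-2}z_iz_i^T)^{-1}$ and return $t_i'=(1+z_i^TXz_i)^{1/2}$. If $\log t$ and $\log\lambda$ change by at most $b$ and $a$, then $\log t'$ changes by at most $(1-p/2)b+pa/2$. The contraction principle and the implicit function theorem give the claims.

(b) The first inequalities follow from $t_i\ge1$. Let $\hat z_i=X^{1/2}z_i/t_i$, so that $\|\hat z_i\|^2=1-t_i^{-2}$. By (4), $d\sum_iw_i\hat z_i\hat z_i^T\preceq I$, and this matrix has rank at most $d$. Taking traces gives $\sum_iw_i(1-t_i^{-2})\le1$. Finally, $\sum_iw_it_i^{-2}\le\sum_i\lambda_i^p\le2m^\gamma\le3$.

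(c) Give symmetric matrices the inner product $\operatorname{tr}(YY')/d$, with norm $|\cdot|$. Then $\sum_iw_i\|Y\hat z_i\|^2\le|Y|^2$. Hence the map $(\mathcal AY)_i=\hat z_i^TY\hat z_i$ has norm at most one into $(\mathbb R^m,\|\cdot\|_w)$. Its adjoint is $\mathcal A^*b=d\sum_iw_ib_i\hat z_i\hat z_i^T$.

Put $Y=X^{-1/2}\dot XX^{-1/2}$ and $\hat\alpha_i=X^{1/2}\dot z_i/t_i$. Differentiating (4) gives

$$\chi_i=\tfrac12(\mathcal AY)_i+\hat z_i^T\hat\alpha_i,\qquad-Y=\mathcal A^*\big(pr-(2-p)\chi\big)+d\sum_iw_i(\hat z_i\hat\alpha_i^T+\hat\alpha_i\hat z_i^T).$$

The last sum has inner product $2\sum_iw_i\hat\alpha_i^TY'\hat z_i\le2\|\alpha\|_w|Y'|$ with any $Y'$. Substituting the first equation into the second therefore yields

$$Y=-\mathcal B(p\mathcal A^*r+Y_0),\qquad|Y_0|\le4\|\alpha\|_w,\qquad\mathcal B=\big(I-(1-\tfrac p2)\mathcal A^*\mathcal A\big)^{-1}.$$

Since $0\preceq\mathcal B\preceq\frac2pI$, the first estimate holds with $S=\frac p2\mathcal A\mathcal B\mathcal A^*$. The second follows from $|\chi_i|\le\frac12\sqrt d\,|Y|+\alpha_i$. ∎

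For a matrix $J$ with rows $J_i$ and a scale $\sigma>0$, we use the weights (4) with

$$z_i=\frac{(J_i,-1)}{\Gamma^4\sqrt{\kappa\mu\sigma}},\qquad\delta=\Gamma^4\sigma.\tag{5}$$

A pair of positive vectors $(\lambda,s)$ is *centered* for $(J,\sigma)$ if $\sum_i\lambda_i=1$ and $\|\log(\lambda s/(\delta w))\|_\infty\le e^{-\Gamma}$. The equation $\lambda s=\delta w$ can be written $\lambda_it_i=(\delta t_i/s_i)^\Gamma$. As with the softplus penalty, the multiplier decays rapidly with the slack $s_i$. Here, however, each constraint has its own scale $\delta t_i$.

**Definition 1.** A *state* consists of affine minorants $c_i\le g_i$ with slope matrix $J$, a point $x$, a level $\zeta\in\mathbb R$, multipliers $\lambda$, and a scale $\sigma$. Write $e_i=g_i-c_i\ge0$ and

$$v=-x-\frac{J^T\lambda}\mu,\qquad N(\cdot)=\frac{q^2}m\sum_i\exp\frac{e_i(\cdot)}\sigma,\qquad W=\frac\mu{2\sigma}\|v\|^2+N(x).\tag{6}$$

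The state is *admissible* if $W\le1$ and $(\lambda,\zeta\mathbf 1-c(x))$ is centered for $(J,\sigma)$.

**Proposition 1.** *An admissible state satisfies $P(x)-P^*\le\Gamma^5\sigma$.*

*Proof.* The quadratic $\frac\mu2\|\cdot\|^2+\langle\lambda,c(\cdot)\rangle$ lies below $P$ and has gradient $-\mu v$ at $x$. Since $c_i(x)<\zeta$,

$$P(x)-P^*\le\frac\mu2\|v\|^2+\max_ie_i(x)+\langle\lambda,\zeta\mathbf 1-c(x)\rangle.$$

The three terms are at most $\sigma$, $\sigma\log(m/q^2)\le\Gamma\sigma$, and $5\delta$. ∎

### 2.1. The Solution Path

Fix an admissible state. We make one oracle call, at $y=x+qv$, and update the minorants:

$$\eta_i=\frac{q^2}m\exp\frac{e_i(y)}\sigma,\qquad\rho_i=\frac{q\eta_i}{\lambda_i+q\eta_i},\qquad c_i^+=(1-\rho_i)c_i+\rho_i\big(g_i(y)+\langle\nabla g_i(y),\cdot-y\rangle\big).\tag{7}$$

Each $c_i^+$ is again a minorant. Let $J^+$ be the new slope matrix, and put

$$u=c^+(x)-c(x),\qquad f=\mu v-(J^+-J)^T\lambda.$$

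For $\theta\in[0,1]$, the weights and the parameter $\delta_\theta$ are those of (5) for the matrix $J+\theta(J^+-J)$ and the scale $\sigma_\theta=e^{-\tau\theta}\sigma$. Consider the following equations in $(x',\zeta',\lambda',s')$:

$$\frac{(1+q)\mu}q(x'-x)=\theta f-(J^+)^T(\lambda'-\lambda),\qquad\sum_i\lambda_i'=1,\tag{8a}$$

$$s'=\zeta'\mathbf 1-c(x)-\theta u-J^+(x'-x),\tag{8b}$$

$$\lambda's'=\delta_\theta w(\lambda'),\qquad\lambda'>0.\tag{8c}$$

A solution of the linear equations (8a) and (8b) is a *$\theta$-solution*. It is *centered* if $(\lambda',s')$ is centered for the data at $\theta$.

The current state gives a centered $0$-solution. A centered $1$-solution gives the next state $(c^+,x^+,\zeta^+,\lambda^+,e^{-\tau}\sigma)$. Indeed, at $\theta=1$, equation (8b) reads $s'=\zeta^+\mathbf 1-c^+(x^+)$, and (8a) reads $x^+=x+qv^+$.

For the rest of Section 2 we normalize $\mu=\sigma=1$, dividing function values by $\sigma$ and points by $\sqrt{\sigma/\mu}$. This only multiplies the last coordinates of the $z_i$ by a common factor. It does not affect $t$ or $w$, because $R$ vanishes on that coordinate. Now $\Gamma^4/2\le\delta_\theta\le\Gamma^4$.

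We record some elementary bounds. Each $e_i$ is nonnegative and $\kappa$-smooth, so $\|\nabla e_i\|^2\le2\kappa e_i$ and $\sqrt{e_i}$ is $\sqrt{\kappa/2}$-Lipschitz. Admissibility gives $e_i(x)\le\Gamma$ and $\|v\|\le\sqrt2$. On the ball $B$ of radius $3q$ about $x$, which contains $y$, it follows that

$$e_i\le2\Gamma,\qquad\|\nabla e_i\|\le2\sqrt{\kappa\Gamma},\qquad\operatorname{diam}(B)\,\|\nabla e_i\|\le1/\Gamma.\tag{9}$$

Consequently $N\le2$ on $B$, and $\nabla N$ is Lipschitz there with constant $10\kappa\Gamma\le q^{-2}$.

Put $Q=\sum_i\eta_i\rho_i\le2$. Since $\lambda_i\rho_i=q\eta_i(1-\rho_i)$ and $J_i^+-J_i=\rho_i\nabla e_i(y)$,

$$\sum_i\lambda_i\rho_i^2\le qQ,\qquad|u_i|\le3\Gamma\rho_i,\qquad\|J_i^+-J_i\|\le2\sqrt{\kappa\Gamma}\,\rho_i,\qquad\|f\|\le2.\tag{10}$$

For $\lambda'>0$ with $\sum_i\lambda_i'\le2$, define $D(\lambda')=(\sum_i(\lambda_i')^p\rho_i^2)^{1/2}\le2$. The derivative of $z_i$ in $\theta$ is

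$$\frac\tau2z_i+\frac{(J_i^+-J_i,0)}{\Gamma^4\sqrt{\kappa\sigma_\theta}}.$$

Also $X^{-1}\succeq R$ implies $\|X^{1/2}(a,0)\|\le\|a\|$. When $\theta$ varies, the vector $\alpha$ of Lemma 2(c) therefore satisfies

$$\alpha_i\le\tau+\Gamma^{-3}\rho_i/t_i,\qquad\|\alpha\|_w\le2\tau+\Gamma^{-3}D(\lambda').\tag{11}$$

**Lemma 3.** *For every $\theta\in[0,1]$, system (8) has a unique solution $(x_\theta,\zeta_\theta,\lambda_\theta,s_\theta)$. It is continuously differentiable in $\theta$.*

*Proof.* Let $h(\lambda')$ be the value of

$$\frac1{2d}(\log\det X-\operatorname{tr}RX)-\frac1p\sum_i(\lambda_i')^p(1+z_i^TXz_i)^{p/2}$$

at the solution $X$ of (4). That solution is stationary in $X$, so $\nabla h=-w/\lambda'$. By Lemma 2(c), the Hessian of $h$ in the direction $\lambda'r$ equals $\gamma\|r\|_w^2+p\langle r,Sr\rangle_w$. It is thus positive definite.

After eliminating $x'$ and $s'$, system (8) is the optimality condition for $\delta_\theta h$ plus a convex quadratic on the open simplex, with multiplier $\zeta'$. Moreover,

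$$\langle\nabla h(\lambda'),\mathbf 1/m-\lambda'\rangle\le4-\frac1m(\min_i\lambda_i')^{-\gamma}.$$

Near the boundary the objective therefore decreases toward $\mathbf 1/m$, so an interior minimizer exists. Strict convexity and the implicit function theorem finish the proof. ∎

The next lemma is the reason that $d$ replaces $m$ in the complexity.

**Lemma 4.** *Fix $\theta$ and $\lambda'>0$ with $\sum_i\lambda_i'\le2$, and let $w=w(\lambda')$. For any $(\dot x,\dot\zeta)\in\mathbb R^{n+1}$, the vector $\varsigma=\lambda'(\dot\zeta\mathbf 1-J^+\dot x)/(\delta_\theta w)$ satisfies*

$$\|\varsigma\|_\infty=O\Big(\sqrt d\,\|\varsigma\|_w+\big(1+\sqrt d\,D(\lambda')\big)\sqrt\kappa\,\|\dot x\|\Big).$$

*Proof.* Let $k_i=w_i/(\lambda_i't_i)=w_i^{-\gamma/p}$. Since $w_i\le4$, we have $k_i\ge1/2$. Separating the cases $w_i\ge e^{-\Gamma}$ and $w_i<e^{-\Gamma}$ gives $w_ik_i^2\le e^3(w_i+e^{-\Gamma})$.

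For $\beta=\sqrt{\kappa/\sigma_\theta}\,(\dot x,\dot\zeta)$, the bounds (10) give

$$\Big|\frac{z_i^T\beta}{t_i}+k_i\varsigma_i\Big|\le\frac{\rho_i}{t_i}\sqrt\kappa\,\|\dot x\|.$$

Since $|z_i^T\beta|/t_i\le(\beta^TX^{-1}\beta)^{1/2}$, we get $\|\varsigma\|_\infty^2=O(\beta^TX^{-1}\beta+\kappa\|\dot x\|^2)$. On the other hand, (4) and Lemma 2(b) give

$$\beta^TX^{-1}\beta=O\Big(\big(1+dD(\lambda')^2\big)\kappa\|\dot x\|^2+d\|\varsigma\|_w^2+dme^{-\Gamma}\|\varsigma\|_\infty^2\Big).$$

The last term can be absorbed because $dme^{-\Gamma}\le1/\Gamma$. ∎

We follow the path by Newton-type steps. Given $\bar\lambda>0$ and a vector $\phi$ representing the error in the computed weights, put $\bar s=\delta_\theta e^\phi w(\bar\lambda)/\bar\lambda$. Let $T_\theta(\bar\lambda,\phi)$ be the component $\lambda'$ of the $\theta$-solution that satisfies

$$\lambda'/\bar\lambda+s'/\bar s=2\cdot\mathbf 1.\tag{12}$$

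Eliminating $\lambda'$ and $s'$ leaves a system with the positive definite matrix

$$\frac{1+q}qR+\sum_i\frac{\bar\lambda_i}{\bar s_i}(J_i^+,-1)(J_i^+,-1)^T.$$

Thus $T_\theta$ is well defined and smooth, and solving (12) costs one matrix step.

**Lemma 5.** *Let $(x^\circ,\zeta^\circ,\lambda^\circ,s^\circ)$ be a centered $\theta$-solution, and suppose*

$$\Gamma^2K_0\big(1+D(\lambda^\circ)/\sqrt q\big)\le K\le e^{\Gamma/10}.$$

*Put $\|r\|_*=\|r\|_\infty+K\|r\|_{w(\lambda^\circ)}$ and $\operatorname{dist}(a,b)=\|\log(a/b)\|_*$. Let $U$ be the closed ball of radius $\Gamma^{-2}$ about $\lambda^\circ$.*

*(a) For $\bar\lambda,\tilde\lambda\in U$ and $\|\phi\|_\infty,\|\tilde\phi\|_\infty\le e^{-\Gamma}$, we have $T_\theta(\bar\lambda,\phi)\in U$ and*

$$\operatorname{dist}\big(T_\theta(\bar\lambda,\phi),T_\theta(\tilde\lambda,\tilde\phi)\big)\le(1-\tfrac\gamma2)\operatorname{dist}(\bar\lambda,\tilde\lambda)+O(K)\|\phi-\tilde\phi\|_\infty.$$

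*(b) Both $\|\log(\lambda^\circ/\lambda_\theta)\|_\infty$ and $\|x^\circ-x_\theta\|$ are at most $e^{-\Gamma/2}$.*

A suitable $K$ always exists because $D\le2$. Part (b) therefore applies to every centered $\theta$-solution.

*Proof.* (a) By Lemma 2(a), the weights $w(\lambda^\circ)$, $w(\bar\lambda)$ and $\tilde w=e^\phi w(\bar\lambda)$ agree up to factors $1+O(\Gamma^{-2})$. We first bound the derivative of $T_\theta$ at points where its value $\lambda'$ is positive and within distance $2\Gamma^{-2}$ of $\lambda^\circ$. At such points, (12) shows that $\lambda'/\bar\lambda$ and $s'/\bar s$ are both $1+O(\Gamma^{-2})$.

Vary $(\log\bar\lambda,\phi)$ in the direction $(r,\dot\phi)$, keeping $\theta$ fixed. The variation of $\log w$ is $\omega=p(r+\chi)=p(I-S)r$. Lemma 2(c) and $\sqrt d\le K/\Gamma^2$ give $\|\omega\|_*\le(p+O(\Gamma^{-2}))\|r\|_*$. With $r'=\dot\lambda'/\bar\lambda$ and $\varsigma=\dot s'/\bar s$, differentiating (12) gives

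$$r'+\varsigma=b:=\frac{\lambda'}{\bar\lambda}\,r+\frac{s'}{\bar s}\,(\omega-r+\dot\phi).$$

Hence $\|b\|_*\le(p+O(\Gamma^{-2}))\|r\|_*+O(K)\|\dot\phi\|_\infty$.

Differentiating (8a) and (8b) gives

$$\delta_\theta\langle r',\varsigma\rangle_{\tilde w}=\langle\dot\lambda',\dot s'\rangle=\frac{1+q}q\|\dot x'\|^2\ge0.$$

Expanding $\|b\|_{\tilde w}^2$ shows that $\|r'\|_{\tilde w}$ and $\|\varsigma\|_{\tilde w}$ are at most $\|b\|_{\tilde w}$, and that $\kappa\|\dot x'\|^2\le\|b\|_{\tilde w}^2/q$. Lemma 4 now gives $\|\varsigma\|_\infty=O(K/\Gamma^2)\|b\|_{\tilde w}$. Therefore $\|r'\|_*\le(1+O(\Gamma^{-2}))\|b\|_*$, and

$$\|\dot\lambda'/\lambda'\|_*\le(1-\gamma/2)\|r\|_*+O(K)\|\dot\phi\|_\infty.$$

Centeredness gives a vector $\phi^\circ$ with $\|\phi^\circ\|_\infty\le e^{-\Gamma}$ and $T_\theta(\lambda^\circ,\phi^\circ)=\lambda^\circ$. Move along the segment from $(\log\lambda^\circ,\phi^\circ)$ to $(\log\bar\lambda,\phi)$. As long as the derivative bound applies, the image stays within

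$$(1-\gamma/2)\Gamma^{-2}+O(Ke^{-\Gamma})\le\Gamma^{-2}$$

of $\lambda^\circ$. By continuity, the bound applies on the whole segment. It thus holds throughout the stated domain, and integrating it proves (a).

(b) By (a), $T_\theta(\cdot,0)$ has a fixed point within distance $O(\Gamma Ke^{-\Gamma})\le e^{-3\Gamma/4}$ of $\lambda^\circ$. This fixed point solves (8), so it is $\lambda_\theta$. Lemma 2(a) then gives $s^\circ/s_\theta=1+O(e^{-3\Gamma/4})$. Finally, by (8a) and (8b),

$$\|x^\circ-x_\theta\|^2\le q\langle\lambda^\circ-\lambda_\theta,s^\circ-s_\theta\rangle=O(\Gamma^4e^{-3\Gamma/2})\le e^{-\Gamma}.\qquad∎$$

### 2.2. Bounds along the Solution Path

Dots now denote derivatives in $\theta$ along the path of Lemma 3. Put $r=\dot\lambda_\theta/\lambda_\theta$, $\chi=\dot t/t$, and

$$E=\int_0^1\|r\|_w^2\,d\theta,\qquad H=(E+qQ+q^2)^{1/2}.$$

Differentiating (8c) gives

$$\dot s_\theta/s_\theta=-\tau\mathbf 1-\gamma r+p\chi.\tag{13}$$

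The following proposition is the main estimate. In one iteration $H$ is bounded only by $O(\sqrt q)$, but its average over many iterations is $O(q)$.

**Proposition 2.**

*(a) We have $H=O(\sqrt q)$, $\int_0^1\|\dot x_\theta\|^2d\theta\le9q^2$, and $D(\lambda_\theta)=O(H)$ for all $\theta$.*

*(b) Every centered $1$-solution gives an admissible state, whose potential $W^+$ satisfies*

$$H^2\le5q(W-W^+)+6q^2.$$

*Proof.* *Part 1: the energy of the path.* Since $\lambda_\theta\le w$, we have $\|\sqrt{\lambda_\theta}-\sqrt{\lambda_0}\|\le\sqrt E/2$. Lemma 5(b) gives $\lambda_0\le2\lambda$. Hence, by (10),

$$\sum_i\lambda_{\theta,i}\rho_i^2\le4qQ+E/2.$$

The inequality $a^p\le e(a+e^{-\Gamma})$ now yields $D(\lambda_\theta)=O(H)$.

Differentiating (8a) and (8b) gives the identity

$$-\langle\dot\lambda_\theta,\dot s_\theta\rangle+\frac{1+q}q\|\dot x_\theta\|^2=\langle f,\dot x_\theta\rangle+\langle\dot\lambda_\theta,u\rangle.$$

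By (13), Lemma 2(c) and (11),

$$-\langle\dot\lambda_\theta,\dot s_\theta\rangle=\delta_\theta\langle r,\tau\mathbf 1+\gamma r-p\chi\rangle_w\ge\tfrac12\Gamma^3\|r\|_w^2-O(\Gamma H)\|r\|_w.$$

By (10), $\langle\dot\lambda_\theta,u\rangle\le3\Gamma D(\lambda_\theta)\|r\|_w=O(\Gamma H)\|r\|_w$. Young's inequality bounds these two error terms together by $\frac14\Gamma^3\|r\|_w^2+O(H^2/\Gamma)$. Integrate and absorb the term $O(E/\Gamma)$ to obtain

$$E+\frac{1+q}q\int_0^1\|\dot x_\theta\|^2d\theta\le\langle f,x_1-x_0\rangle+O\Big(\frac{q(Q+q)}\Gamma\Big).\tag{14}$$

Let $I^2$ denote the integral, so that $\|x_1-x_0\|\le I$. Then $E+I^2/q\le2I+q$. Thus $I\le5q/2$ and $E\le6q$, which proves (a).

*Part 2: the decrease of the potential.* By Lemma 5(b), $x_1-x_0$ differs from $x^+-x=qv^+$ by at most $2e^{-\Gamma/2}$. In particular, $x^+\in B$. Dividing (14) by $q$ gives

$$E/q+(1+q)\|v^+\|^2\le\langle f,v^+\rangle+O((Q+q)/\Gamma).$$

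Since $\lambda_i\rho_i=q\eta_i(1-\rho_i)$ and $\nabla N(y)=\sum_i\eta_i\nabla e_i(y)$, the bounds (9) give

$$\langle f,v^+\rangle\le\langle v,v^+\rangle-\langle\nabla N(y),x^+-x\rangle+Q/\Gamma.$$

The function $N$ is convex and $q^{-2}$-smooth on $B$, and $x^+-y=q(v^+-v)$. Therefore

$$\langle\nabla N(y),x^+-x\rangle\ge N(x^+)-N(x)-\tfrac12\|v^+-v\|^2.$$

Combining the last three inequalities yields

$$E/q+(\tfrac12+q)\|v^+\|^2+N(x^+)\le W+O((Q+q)/\Gamma).\tag{15}$$

It remains to account for the new minorants and the new scale. By (7),

$$e_i^+(x^+)=e_i(x^+)-\rho_i\big(e_i(y)+\langle\nabla e_i(y),x^+-y\rangle\big).$$

If $e_i(y)\ge2$, this is at most $e_i(x^+)-\rho_i$. Since $e^{-\rho_i}\le1-\rho_i/2$, the $i$th term of $N(x^+)$ then falls by at least $\eta_i\rho_i/4$. The remaining indices contribute $O(q^2)$ both to $Q$ and to the new value of $N$. Changing the minorants thus lowers $N(x^+)$ by at least $Q/4-O(q^2)$.

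For every $i$, (9) gives $e_i^+(x^+)\le e_i(y)+2/\Gamma\le3\Gamma$. Changing the scale therefore multiplies the potential, which is $O(1)$, by at most $e^{O(\tau\Gamma)}=1+O(q/\Gamma)$. So (15) implies

$$W^++E/q+Q/5+q\|v^+\|^2\le W+O(q/\Gamma).\tag{16}$$

This gives the asserted bound on $H^2$.

The same estimate on $e_i^+$ gives $W^+\le\|v^+\|^2+2N(y)$. By Cauchy–Schwarz,

$$Q=q\sum_i\frac{\eta_i^2}{\lambda_i+q\eta_i}\ge\frac{qN(y)^2}{1+qN(y)}\ge\frac q2N(y)^2.$$

If $W^+>1$, then $\|v^+\|^2>1/2$ or $N(y)>1/4$. In either case $Q/5+q\|v^+\|^2\ge q/160$, and (16) gives $W^+<W\le1$, a contradiction. Hence $W^+\le1$. ∎

We next convert the energy into the speed relevant to Lemma 5.

**Proposition 3.** *Let $K=\Gamma^3K_0$ and $V(\theta)=\|r\|_\infty+\|\chi\|_\infty+K\|r\|_w$. Then $\int_0^1V^2\,d\theta=O(K^2H^2)$.*

*Proof.* Note that $K_0H\ge1$. Put $M=\|r\|_w+H$. Lemma 2(c), (11) and (13) give

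$$\|\chi\|_\infty=O(K_0M),\qquad\|\dot s_\theta/s_\theta\|_w=O(M).$$

By (8b), $\dot s_\theta/s_\theta=\varsigma-u/s_\theta$, with $\varsigma$ as in Lemma 4. From (10), $|u_i|/s_{\theta,i}\le\rho_i\lambda_{\theta,i}/w_i$. Hence $\|u/s_\theta\|_\infty\le1$ and $\|u/s_\theta\|_w\le D(\lambda_\theta)=O(H)$. Lemma 4 yields

$$\|\dot s_\theta/s_\theta\|_\infty=O\big(K_0(M+H\sqrt\kappa\,\|\dot x_\theta\|)\big).$$

Solving (13) for $r$ bounds $\|r\|_\infty$ by $\Gamma$ times the same expression. Thus $V=O(K(M+H\sqrt\kappa\,\|\dot x_\theta\|))$. Square, integrate, and apply Proposition 2(a). ∎

## 3. Algorithm and Applications

### 3.1. Algorithm and Complexity

The method tracks each path by bisection. Weights are computed by $10\Gamma$ steps of the iteration in Lemma 2(a), started from the vector $t$ stored at the last accepted solution.

**Attempt at $\theta$.** Starting from the current multipliers, repeat $5\Gamma^2$ times: compute the weights and solve (12). Fail if any multiplier leaves the range between half and twice its initial value. At the end, compute weights $\tilde w$ for the last solution. Accept it if $s'>0$ and $\|\log(\lambda's'/(\delta_\theta\tilde w))\|_\infty\le e^{-\Gamma}/2$, and fail otherwise.

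**Follow $[a,b]$.** Given a centered $a$-solution, attempt at $b$. If the attempt fails, discard its iterates and follow the two halves of $[a,b]$ in turn.

**Algorithm 1.** Let $G=\max_i\big(|g_i(0)|+\|\nabla g_i(0)\|^2/\mu\big)$.

1. Set $x=0$, $\lambda=\mathbf 1/m$ and $\sigma=e^{4\Gamma}G$. Let $c_i$ be the tangent of $g_i$ at $0$. Compute weights $\tilde w$ starting from $t=\mathbf 1$, and set $\zeta=m\delta\tilde w_1$.
2. While $\Gamma^5\sigma>\epsilon$, make the update (7), follow $[0,1]$, and pass to the resulting state.
3. Return $x$.

**Theorem 1.** *In problem (2), let $\mu>0$, let every $g_i$ be convex and $L$-smooth on $\mathbb R^n$, and let $0<\epsilon\le G$. Put $\kappa=1+L/\mu$ and $\Lambda=\log(2m\kappa G/\epsilon)$. Algorithm 1 returns a point with $P(x)-P^*\le\epsilon$ using*

$$O\big(\sqrt\kappa\,\log^5(2m\kappa)\,\Lambda\big)\quad\text{oracle calls}$$

*and*

$$O\Big(\big(\sqrt\kappa+\sqrt{\min\{m,n\}}\big)\log^{13}(2m\kappa)\,\Lambda\Big)\quad\text{matrix steps.}$$

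*Proof.* *Accuracy of the weights.* Initially $1\le t_i\le8m$, by Lemma 2(b). In an attempt, the multipliers stay within a factor two of those at the last accepted solution. By Lemma 2(a,c) and (11), the stored $\log t$ is then within $O(\sqrt d)$ of the required one. In both cases, $10\Gamma$ contraction steps determine $\log w$ to within $e^{-2\Gamma}$. In particular, every accepted solution is centered.

*Initialization.* We have $N(0)=q^2$ and $\mu\|v\|^2\le G$, so $W\le1$. If $J$ were zero, all weights would be equal. Along the segment from $0$ to $J$, Lemma 2(c) applies with $r=0$ and $\alpha_i\le e^{-2\Gamma}$. Hence $w_i/w_1=1+O(\sqrt d\,e^{-2\Gamma})$. Since $mw_i\ge1$,

$$\frac{\lambda_i(\zeta-c_i(0))}{\delta w_i}=\frac{\tilde w_1}{w_i}-\frac{g_i(0)}{m\delta w_i}=1+O(\sqrt d\,e^{-2\Gamma}).$$

The initial state is therefore admissible.

*One iteration.* We claim that the attempt in Follow $[a,b]$ succeeds whenever $\int_a^bV\,d\theta\le\Gamma^{-2}/4$. By Proposition 2(a), Lemma 5 applies at $\lambda^\circ=\lambda_b$ with $K=\Gamma^3K_0$.

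Since $|\dot w_i/w_i|\le V$, the weights vary by less than a factor two on $[a,b]$. Hence $\operatorname{dist}(\lambda_a,\lambda_b)\le\Gamma^{-2}/2$. By Lemma 5(b), the attempt starts in $U$. By Lemma 5(a), it stays in $U$, and after $j$ steps its distance from $\lambda_b$ is at most

$$(1-\gamma/2)^j+O(\Gamma Ke^{-2\Gamma}).$$

The last two iterates are thus within $e^{-3\Gamma/2}$ of $\lambda_b$. By (12) and Lemma 2(a), the final centering error is $O(e^{-3\Gamma/2})$. This proves the claim.

A failing interval of length $2^{-j}$ consequently has $\int V^2>2^j\Gamma^{-4}/16$, by Cauchy–Schwarz. Proposition 3 bounds the number of such intervals by

$$\min\big\{2^j,\ O(\Gamma^4K^2H^2)\,2^{-j}\big\}.$$

Summing over $j$ shows that the recursion stops after $O(\Gamma^2KH)$ attempts. Each attempt uses $O(\Gamma^3)$ matrix steps. One iteration therefore uses one oracle call and $O(\Gamma^8K_0H)$ matrix steps.

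*Summation.* All states are admissible by Proposition 2(b), so Proposition 1 gives the claimed accuracy. The number $k$ of iterations satisfies

$$1/q\le k=O\big(\tau^{-1}(\Gamma+\log(G/\epsilon))\big).$$

Summing Proposition 2(b) gives $\sum_jH_j^2\le5q+6kq^2\le11kq^2$. Hence $\sum_jH_j=O(kq)$, and the total number of matrix steps is $O(\Gamma^8K_0kq)$. Substituting (3) proves both bounds. ∎

### 3.2. Consequences for Constrained Problems

We return to (1). The notation $\tilde O$ hides the logarithmic factors of Theorem 1.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $\mu>0$, and let $\kappa=1+(L_f+\xi L_a)/\mu$. For any $\epsilon_F,\epsilon_A>0$, a point with*

$$F(x)-F^*\le\epsilon_F,\qquad\|\bar A(x)\|_1\le\epsilon_A$$

*can be computed with $\tilde O(\sqrt\kappa)$ oracle calls and $\tilde O(\sqrt\kappa+\sqrt{\min\{m,n\}})$ matrix steps. Both tolerances enter only through $\Lambda$.*

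*Proof.* Apply Theorem 1 to the $m+1$ functions $g_0=F-\frac\mu2\|\cdot\|^2$ and $g_i=g_0+\xi a_i$, for which $P=P_\xi$. Take $\epsilon=\min\{\epsilon_F,\xi\epsilon_A/(2m)\}$ and use Lemma 1. If $\epsilon>G$, the origin already suffices, since strong convexity gives $P(0)-P^*\le G/2$. ∎

**Corollary 2.** *Suppose Assumptions 1 and 2 hold with $\mu=0$, and a number $R_0>0$ with $\|x^*\|\le R_0$ is known. Put $\kappa_\epsilon=1+(L_f+\xi L_a)R_0^2/\epsilon$. A point with*

$$F(x)-F^*\le\epsilon,\qquad\|\bar A(x)\|_\infty\le2\epsilon/\xi$$

*can be computed with $\tilde O(\sqrt{\kappa_\epsilon})$ oracle calls and $\tilde O(\sqrt{\kappa_\epsilon}+\sqrt{\min\{m,n\}})$ matrix steps.*

*Proof.* Minimize $P_\xi+\frac\epsilon{2R_0^2}\|\cdot\|^2$ to accuracy $\epsilon/2$, using $g_0=F$ and $g_i=F+\xi a_i$. Comparison with $x^*$ gives $P_\xi(x)\le F^*+\epsilon$. Apply Lemma 1. ∎

**Remark 1.** In sufficiently high dimension, the oracle bounds are optimal up to logarithmic factors, already without constraints (Nemirovski and Yudin, 1983). When $L_f=L_a=0$, Corollary 2 matches the Lee–Sidford iteration bound for linear programming, again up to logarithmic factors. We prove no lower bound for the term $\sqrt{\min\{m,n\}}$.

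**Remark 2.** Our proof does not use Theorem 1 of Li et al. (2023), which bounds the violation along the softplus path by $\tilde O(\sqrt m\,\delta)$. That statement needs further hypotheses. In their notation, take

$$n=m-1,\quad F=\tfrac12\|x\|^2,\quad a_i=x_i\ \ (i\le n),\quad a_m=-\tfrac14\Big(1+\sum_jx_j\Big),\quad\xi=1,\quad\delta=\tfrac14.$$

By symmetry, the penalized minimizer is $-t\mathbf 1$ for some $t$. At $-\mathbf 1/8$, every partial derivative exceeds $-\frac18+(1+e^{1/2})^{-1}-\frac14>0$, so $t>1/8$. The last constraint is then violated by more than $(n-8)/32$, whereas the stated bound is $O(\sqrt m\log m)$.

## 4. Conclusion

For smooth, strongly convex programs with a known multiplier bound, $\tilde O(\sqrt\kappa)$ oracle calls and $\tilde O(\sqrt\kappa+\sqrt{\min\{m,n\}})$ matrix steps suffice for high accuracy. When $m\ge n$, the number of constraints enters both counts only through logarithms, although each step still processes every constraint. It remains open whether these steps can be replaced by sampled ones, and how far the logarithmic factors can be reduced.

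## References

Alvarez, F., Attouch, H., Bolte, J., Redont, P. (2002). A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.* 81.

van den Brand, J., Lee, Y.T., Liu, Y.P., Saranurak, T., Sidford, A., Song, Z., Wang, D. (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*.

Cohen, M.B., Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.

Drusvyatskiy, D., Fazel, M., Roy, S. (2018). An optimal first order method based on optimal quadratic averaging. *SIAM J. Optim.* 28.

Dvurechensky, P., Nesterov, Y. (2024). Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022.

Gatmiry, K., Mhammedi, Z. (2023). Projection-free online convex optimization via efficient Newton iterations. arXiv:2306.11121.

Hamad, F., Hinder, O. (2026). An adaptive interior-point method with backtracking line search for convex constrained optimization. arXiv:2607.12318.

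Lee, Y.T., Sidford, A. (2019). Solving linear programs with $\sqrt{\text{rank}}$ linear system solves. arXiv:1910.08033.

Lezane, C., Langer, S., Koolen, W.M. (2026). Acceleration for affine-coupling problems. arXiv:2609.36997.

Li, M., Grigas, P., Atamtürk, A. (2023). On the softplus penalty for constrained convex optimization. arXiv:2305.12603.

Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Ouyang, Y., Xu, Y. (2021). Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185.

Song, Z., Zhang, R. (2026). A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757.

Vaidya, P.M. (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73.

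Zhang, Z., Lan, G. (2022). Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807.
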